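# Multiplying the Gains of Subsets and Momentum in Emission Tomography Using Subsets Drawn From the Current Image

Claude

*Autonomous unpublished manuscript*

***Abstract*—We present a randomized subset algorithm for penalized-likelihood emission reconstruction in which the speedups from subsets and from momentum provably multiply. It applies to any nonnegative system matrix and backgrounds, and to convex roughness penalties with Lipschitz derivative. Each of its $T$ iterations has $M$ subiterations and projects each bin a bounded number of times on average. When $M$ and $T$ exceed logarithmic thresholds, the expected objective gap is at most $T^{-2}(Y/V+(Y+P)/M)$ times a polylogarithmic factor. Here $Y$ is the total count, $P$ is the squared norm of the solution weighted by the penalty curvature, and $V\ge1$ is at least the number of subsets that can be balanced at the solution. No Lipschitz constant of the log-likelihood appears. The subsets are not fixed. They are drawn by simulating emissions from the current image, which requires access to the columns of the system matrix. For unpenalized list-mode data and $p$ pixels, a suitable $M$ gives an expected gap of $p/T^2$ up to logarithmic factors, whatever the number of events.**

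***Index Terms*—Convergence rate, emission tomography, image reconstruction, momentum, ordered subsets.**

## I. Introduction

ORDERED subsets (OS) methods [3] are used in emission tomography because an iteration with $M$ subsets initially does about the work of $M$ expectation-maximization (EM) iterations [2]. Ahn and Fessler [1] obtained global convergence by relaxing two such methods, BSREM [4] and OS-SPS [5]. They left open the convergence rate, the adaptive choice of relaxation, and the design of scaling functions. The common question is how much of the $M$-fold gain a convergent method can keep.

Momentum [6] offers a second gain, from $1/T$ to $1/T^2$ after $T$ iterations. It has been combined with subsets in transmission [7] and emission [8] imaging. Convergent subset methods with stored gradients also perform well [9]–[11]. For sums of $M$ convex functions with Lipschitz gradients, the two gains are known to multiply, giving the rate $1/(MT^2)$ [12]–[14].

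Those bounds are proportional to a Lipschitz constant, which the Poisson log-likelihood lacks. Positive backgrounds $r_i$ supply one, but it grows like $r_i^{-2}$. The quadratic extension in [1] also supplies one, but its threshold can be exponentially small. For unpenalized EM without background, the gap is at most $Y\log p/T$ for every system matrix [15]. For general objectives that are only relatively smooth, Bregman gradient methods cannot improve on $1/T$ [16].

Nonnegativity of the matrix has allowed acceleration without matrix constants in other problems. These include packing and covering programs [17] (see also [18]), proportional fairness [19], and nonnegative least squares [20]. The last of these is the closest. It attains $1/T^2$ for a quadratic objective by coordinate updates. We know of no published bound for the Poisson problem that avoids Lipschitz constants and has both the factor $1/T^2$ and a further factor from subsets.

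This paper proves such a bound. The difficulty is that the image can grow far too large along a ray between two visits to that ray. We therefore visit each bin at a rate that increases with its current projection. Every visit then makes a bounded correction, and each subset gives an estimate of the curvature of the whole log-likelihood. The extra visits are affordable because they accompany growth of the fitted mean, which has a limited range.

Several ingredients are borrowed. The coupling of an inner image with an outer average follows [12], [13]. Sampling that depends on the iterate was used for matrix games in [21]. The stepsize analysis uses techniques of optimistic and adaptive online learning [22], [23].

Section II states the problem and defines $V$. Section III describes the algorithm, and Section IV gives its rate. The proofs are in the appendices.

## II. Emission Tomography Problem

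### A. PL Image Reconstruction

Let $y_1,\dots,y_N>0$ be the counts in the nonempty bins. Their means are

$$l_i(\lambda)=[A\lambda]_i+r_i,\qquad a_{ij}\ge0,\quad r_i\ge0,$$

and we assume $l_i(\mathbf 1)>0$. Let $s_j>0$ be the sensitivity of pixel $j$, summed over all bins including the empty ones. Put $Y=\sum_iy_i$, $S=\sum_js_j$ and $s_{\min}=\min_js_j$. Penalized-likelihood (PL) reconstruction maximizes $\Phi=L-R$ over $\lambda\in\mathbb R^p_+$, where

$$L(\lambda)=\sum_iy_i\log l_i(\lambda)-s'\lambda,\qquad R(\lambda)=\frac\beta2\sum_j\sum_{k\in\mathcal N_j}\omega_{jk}\psi(\lambda_j-\lambda_k).$$

We assume $\beta\ge0$, symmetric neighborhoods, and $\omega_{jk}=\omega_{kj}>0$. The potential $\psi$ is even and convex, $\psi(0)=0$, and $\dot\psi$ is 1-Lipschitz. The quadratic and Huber potentials qualify. Strict concavity of $\Phi$ is not needed.

Define $c_j=2\beta\sum_k\omega_{jk}$ and $\|x\|_c^2=\sum_jc_jx_j^2$. The Bregman distance $D_R(x,\tilde x)=R(x)-R(\tilde x)-\langle\nabla R(\tilde x),x-\tilde x\rangle$ is at most $\frac12\|x-\tilde x\|_c^2$. Hence [6, Th. 2.1.5]

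$$D_R(x,\tilde x)\ge\tfrac12\|\nabla R(x)-\nabla R(\tilde x)\|_{1/c}^2,\tag{1}$$

with the convention $0/0=0$.

A maximizer exists by coercivity, and we fix one, $\lambda^*$. The derivative of $x\mapsto\Phi(x\lambda^*)$ vanishes at $x=1$, and $\langle\nabla R(\lambda^*),\lambda^*\rangle\ge0$. Therefore

$$s'\lambda^*\le Y,\qquad \lambda_j^*\le U\triangleq Y/s_{\min}.\tag{2}$$

### B. Subset Balance

Subsets can be balanced only if no single bin dominates the backprojection into a pixel. We measure this by the number $V\in[1,\infty]$ defined by

$$\frac YV=\sum_j\lambda_j^*\max_i\frac{a_{ij}y_i}{l_i(\lambda^*)}.\tag{3}$$

*Lemma 1:* The following bounds hold.

1. Suppose that some partition of the bins into $M_0$ sets has this property: for each $j$, every set contributes at most a fraction $B/M_0$ of $\sum_ia_{ij}y_i/l_i(\lambda^*)$. Then $V\ge M_0/B$. In particular, $V\ge1$.
2. If $a_{ij}\le s_j/V_0$ and $y_i\le B\,l_i(\lambda^*)$ for all $i,j$, then $V\ge V_0/B$.
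3. In all cases, $V\ge Y/(p\max_iy_i)$.

*Proof:* For the first bound, each bin contributes no more than its set, and $\sum_j\lambda_j^*\sum_ia_{ij}y_i/l_i(\lambda^*)\le Y$. The second follows from (2). The third follows from $a_{ij}\lambda_j^*\le l_i(\lambda^*)$. ∎

The first condition is a version of the subset gradient balance in [1, (18)], imposed only at the solution. The second holds with $V_0$ equal to the number of views when the views have equal sensitivity. The algorithm needs neither $V$ nor a balanced partition.

## III. An Algorithm With Image-Driven Subsets

The user chooses the number of iterations $T$ and the number of subiterations $M$. Set

$$K=\Big\lceil\log\frac{MT^2S}{s_{\min}}\Big\rceil,\quad \tau=\frac KT,\quad \alpha_n=\frac{(1-\tau)^{T-1-n}}{\tau},\quad\delta=\frac{Y}{MT^2S}.\tag{4}$$

Iteration $n$ consists of the subiterations $t\in\mathcal T_n=\{nM+1,\dots,nM+M\}$. Table I gives the complete method, with $[x]_+=\max\{x,0\}$.

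### A. Momentum

The method keeps a slowly varying image $\lambda^n$ and a rapidly varying image $z^t$. Each iteration computes one full gradient at $\lambda^n$. The subiterations move $z^t$ along this gradient and add corrections from the subsets and the penalty. A fraction $\tau$ of the average of the $z^t$ is then mixed into $\lambda^n$.

### B. Drawing the Subsets

Let $b_i^t=l_i(z^t)/l_i(\lambda^n)$. Bin $i$ enters the subset at rate $(1+b_i^t)/M$, up to a cap. Its residual $b_i^t-1$ is accordingly divided by $b_i^t+1$, so every correction is bounded.

Drawing the subset does not require projecting all of $z^t$. One draws a pixel and then a bin from that pixel's column, as in a Monte Carlo simulation of the scanner. Appendix A gives an exact sampler.

### C. Scaling Functions and Relaxation

Between the bounds $\delta$ and $U$, Step 3 gives $\partial z_j/\partial\theta_j=z_j/(w_j+4c_jz_j)$. This scaling function is of BSREM type for small $z_j$. For large $z_j$ and $c_j>0$ it is nearly constant, as in OS-SPS. A related scaling is used in [11]. The weight $w_j$ is a relaxation parameter for pixel $j$, and it is increased according to the fluctuations observed there.

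**TABLE I. Outline of the Algorithm**

Initialize $\lambda^0=(Y/S)\mathbf 1$ and $\theta^0=w^0=\chi^0=\nu^0=0$. With $v^0$ and $g^0$ as below, put $\sigma^0=\alpha_0A'v^0$ and $g^{-1}=g^0$.

For $n=0,\dots,T-1$, compute

$$u_i^n=l_i(\lambda^n),\quad v_i^n=y_i/u_i^n,\quad g^n=\nabla\Phi(\lambda^n),\quad\mu_j^n=\alpha_n\tau M\max_ia_{ij}v_i^n,$$

and perform the following steps for each $t\in\mathcal T_n$.

1. $w_j^t=\max\{w_j^{t-1},\ 800(s_j+\sigma_j^{t-1}+|\nu_j^{t-1}|+6K\mu_j^n+\alpha_n[g_j^n-g_j^{n-1}]_+)\}$.
2. $\theta_j^t=[\theta_j^{t-1}+\alpha_ng_j^n-\chi_j^{t-1}-\nu_j^{t-1}]_+$.
3. Solve $w_j^t\log(z/\delta)+4c_j(z-\delta)=\theta_j^t$, and set $z_j^t=\min\{z,U\}$.
4. Draw a multiset $\mathcal S_t$ of bins whose multiplicities are independent Poisson variables with means $\pi_i^t=M^{-1}\min\{1+b_i^t,\,1/\tau\}$.
5. With $\xi^t=(1-\tau)\lambda^n+\tau z^t$, compute

$$\sigma_j^t=\alpha_n\tau M\sum_{i\in\mathcal S_t}a_{ij}v_i^n,\qquad\chi_j^t=2\alpha_n\tau M\sum_{i\in\mathcal S_t}a_{ij}v_i^n\frac{b_i^t-1}{b_i^t+1},$$

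$$\nu^t=\alpha_n\big(\nabla R(\xi^t)-\nabla R(\lambda^n)\big).$$

End the iteration by setting $\lambda^{n+1}=M^{-1}\sum_{t\in\mathcal T_n}\xi^t$.

## IV. Results

*Theorem 1:* There are absolute constants $C_0$ and $C$ such that the following holds for every problem of Section II-A. If $M\ge4K$ and $T\ge C_0K^2$, then

$$\mathsf E\big[\Phi(\lambda^*)-\Phi(\lambda^T)\big]\le\frac{CK^4}{T^2}\left(\frac YV+\frac{Y+\|\lambda^*\|_c^2}{M}\right).\tag{5}$$

Each bin is projected and backprojected $O(T)$ times in expectation, including the projections used to draw the subsets.

Suppose also that $A$ is stored with $Z$ nonzero entries and that the neighborhoods have bounded size. Then the expected number of operations is $O\big(T((Z+N)\log(2Np)+Mp)\big)$. A random draw or a solution of the scalar equation in Step 3 counts as one operation.

Thus the $1/T^2$ bound is divided by the number of subsets until that number reaches $V$. The number of projections per iteration does not grow with $M$. A strong penalty can therefore be offset by more image updates, which affect the required number of projections only through $K$.

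*Corollary 1:* Consider unpenalized list-mode data, so that $\beta=0$ and $y_i=1$. Under the hypotheses of Theorem 1, if $M\ge N/p$, the expected gap is at most $2CK^4p/T^2$.

*Proof:* Here $Y=N$, and Lemma 1 gives $V\ge N/p$. ∎

In regular models the log-likelihood of the estimate exceeds that of the true image by about $p/2$. Corollary 1 reaches an expected gap of that order in $O(K^2)$ passes. The EM bound of [15] needs about $(N/p)\log p$ passes to certify the same gap.

*Corollary 2:* Run the algorithm with $T=2^k$ for all large $k$, each time with the smallest admissible $M$. Almost surely, the distance from the outputs to the set of maximizers tends to zero.

*Proof:* The expected gaps are summable, so the gaps tend to zero almost surely. The outputs lie in $[0,U]^p$, and $\Phi$ is upper semicontinuous. Hence every limit point is a maximizer. ∎

## V. Conclusion

For PL emission reconstruction, the gain from subsets can be kept at every accuracy and multiplied by the gain from momentum, up to logarithmic factors. This requires no positive background and no modification of the likelihood.

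The result has limits. The constants are conservative, and we report no simulations. The sampler stores data of the size of the system matrix. We have not shown that (5) is optimal. It also remains open whether a fixed partition of the bins can achieve the same bound.

## Appendix A

This appendix describes the sampler and proves the cost statements of Theorem 1.

In all the appendices we take $C_0\ge32$, so $\tau\le1/32$. All images $z^t$ and $\lambda^n$ lie in $[\delta,U]^p$. From (4) and Table I,

$$\alpha_n\tau\le1,\qquad pMT^2\le U/\delta\le\mathrm e^K,\tag{6}$$

$$q_i^n\triangleq\frac{u_i^{n+1}}{u_i^n}=1-\tau+\frac\tau M\sum_{t\in\mathcal T_n}b_i^t\ \ge\ 1-\tau.\tag{7}$$

We use thinning [24]. Each subiteration lasts one unit of time, and all bins are *open* when an iteration begins.

- An open bin receives proposals at rate $(2+[Az^t]_i/u_i^n)/M$.
- After $\lceil1/\tau\rceil$ proposals, it is *closed* for the rest of the iteration. It then receives proposals at rate $1/(M\tau)$.
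- At each proposal we project that bin. We accept the proposal with probability $\pi_i^t$ divided by the current rate.

Both rates are at least $\pi_i^t$, because $r_i\le u_i^n$. Represent the proposals of each bin as the points of an independent planar Poisson process that lie below the current rate. The accepted points are those below $\pi_i^t$, so they have exactly the law in Step 4.

*Lemma 2:* Each bin receives at most $42T$ proposals in expectation.

*Proof:* Fix the bin and let $\Lambda_n=2+M^{-1}\sum_{t\in\mathcal T_n}b^t$. This bounds its integrated open rate in iteration $n$. Let $X_n\le2/\tau$ be its number of open proposals.

The proposals that arrive before the integrated rate reaches $1/\tau$ have expected number at most $\mathsf E\min\{\Lambda_n,1/\tau\}$. Further open proposals occur only if $\Lambda_n\ge1/\tau$. Thus $\mathsf EX_n\le3\,\mathsf E\min\{\Lambda_n,1/\tau\}$. Closing requires $X_n\ge1/\tau$ and is followed by at most $1/\tau$ expected proposals. The expected total in iteration $n$ is therefore at most $2\,\mathsf EX_n$.

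By (7) and the inequality $\min\{x,1\}\le\log_2(1+x)$ for $x\ge0$,

$$\sum_n\min\{\Lambda_n,1/\tau\}\le2T+\frac1\tau\sum_n\log_2\frac{q^n}{1-\tau}\le2T+\frac{K+2\tau T}{\tau\log2}\le7T.$$

The second inequality uses $\prod_nq^n=u^T/u^0\le\mathrm e^K$. ∎

To generate proposals, build at each iteration a binary sum tree for each column, with leaves $a_{ij}/u_i^n$. At each subiteration, build a tree over the pixels whose leaves are $z_j^t$ times the column totals. The constant parts of the rates are sampled from lists of the open and closed bins.

Drawing a proposal then takes $O(\log(2Np))$ operations. Closing a bin takes $O(\log(2Np))$ operations per nonzero entry of its row, and it happens at most once per iteration. Together with Lemma 2, this proves the cost statements.

## Appendix B

This appendix bounds the cumulative linearized error of the images $z^t$ from above.

Let $\lambda_j^\circ=\max\{\lambda_j^*,\delta\}$. This clipping decreases no $l_i$ and does not increase $R$. Hence

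$$\Phi(\lambda^\circ)\ge\Phi(\lambda^*)-Y/(MT^2),\qquad 0\le\lambda_j^\circ-\delta\le\lambda_j^*.\tag{8}$$

In expressions indexed by $t$, the index $n$ denotes the iteration containing $t$. Define $\gamma^t=\alpha_ng^n$, $\varphi(x)=x-1-\log x$, and

$$\rho_i^n=\frac{l_i(\lambda^\circ)}{u_i^n},\qquad\eta_i^t=\min\{\tau(1+b_i^t),1\},\qquad\zeta_i^t=2\eta_i^t\,\frac{b_i^t-1}{b_i^t+1}.$$

Given everything that precedes the draw of $\mathcal S_t$, the means of $\sigma_j^t$ and $\chi_j^t$ are

$$\bar\sigma_j^t=\alpha_n\sum_ia_{ij}v_i^n\eta_i^t,\qquad\bar\chi_j^t=\alpha_n\sum_ia_{ij}v_i^n\zeta_i^t.\tag{9}$$

With indices omitted, the definitions give

$$\zeta^2\le2\tau\zeta(b-1),\qquad\zeta\le2\min\{\tau(b-1),1\},\qquad\tau\le\eta\le4\tau+|\zeta|.\tag{10}$$

For the last inequality, consider $b\le3$ and $b>3$ separately.

We will estimate

$$\mathcal R=\sum_{t=1}^{MT}\langle\gamma^t-\chi^t-\nu^t,\ \lambda^\circ-z^t\rangle$$

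in terms of three bounded nonnegative random variables:

$$Q_\zeta=\sum_t\alpha_n\sum_iy_i\zeta_i^t(b_i^t-1),\qquad Q_\rho=M\sum_{n<T}\alpha_n\sum_iy_i\varphi(\rho_i^n),$$

$$Q_R=\sum_t\Big(\|\nu^t\|_{1/c}^2+\alpha_n^2\|\nabla R(\xi^t)-\nabla R(\lambda^{n+1})\|_{1/c}^2\Big).$$

For the analysis only, append one more execution of Steps 2 and 3. It has $\gamma^{MT+1}=0$ and uses the weights

$$w_j^{MT+1}=\max\{w_j^{MT},\ 800(\sigma_j^{MT}+|\nu_j^{MT}|)\}.$$

*Lemma 3:* For $1\le t\le MT$ and all $j$, we have $z_j^{t+1}\le\mathrm e\,z_j^t$.

*Proof:* Omit $j$. We may assume $z^t<U$, so that $\theta^t\le Kw^t+4cz^t$. Put $f=w^{t+1}/800$. Since $|\chi|\le2\sigma$, every correction $\chi+\nu$ up to step $t$ has magnitude at most $2f$. We claim that $\gamma=\gamma^{t+1}$ satisfies

$$\gamma\le5f+2\theta^t/M.\tag{11}$$

This is clear if $\gamma\le f$. That case includes the appended step. It also includes iteration 0, where $\nabla R(\lambda^0)=0$ gives $\gamma\le\sigma^0$.

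Otherwise, step $t+1$ belongs to an iteration $n\ge1$, and Step 1 gives

$$\alpha_{n-1}g^{n-1}\ge(1-\tau)(\gamma-f)\ge(\gamma-f)/2.$$

The steps $t-M+1,\dots,t$ belong to iterations $n-1$ and $n$. Each of them changes $\theta$ by at least $(\gamma-f)/2-2f$. Since $\theta^{t-M}\ge0$, inequality (11) follows.

Now $M\ge4K$ gives

$$\theta^{t+1}-\theta^t\le7f+2\theta^t/M\le w^{t+1}+2cz^t.$$

At step $t+1$, the left side of the equation in Step 3, evaluated at $\mathrm ez^t$, is at least $\theta^t+w^{t+1}+4c(\mathrm e-1)z^t$. This is at least $\theta^{t+1}$, which proves the lemma. ∎

*Lemma 4:* Let $\mathcal B_j^t$ be the event $\sigma_j^t>w_j^t/32$. Then

$$2U\sum_{t,j}\mathsf E\big[\sigma_j^t\,1_{\mathcal B_j^t}\big]\le4Y,\qquad\sum_{t,j}\lambda_j^*\,\mathsf E[\sigma_j^t-2\bar\sigma_j^t-6K\mu_j^n]_+\le Y.$$

*Proof:* Omit $j$. Conditionally on the past, $\sigma^t$ is a combination of independent Poisson variables with coefficients in $[0,\mu^n]$. The case $\mu^n=0$ is trivial. Otherwise, the Poisson moment generating function gives

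$$\mathsf E\,\mathrm e^{\sigma/\mu}\le\mathrm e^{2\bar\sigma/\mu},\qquad\mathsf E\,\mathrm e^{-\sigma/\mu}\le\mathrm e^{-\bar\sigma/(2\mu)}.$$

Hence each of the inequalities

$$\sigma\le2\bar\sigma+6K\mu,\qquad\bar\sigma\le2\sigma+12K\mu\tag{12}$$

fails with probability at most $\mathrm e^{-6K}$. Also, the conditional mean of $[\sigma-2\bar\sigma-6K\mu]_+$ is at most $\mu\mathrm e^{-6K}$.

For $t\ge2$, Lemma 3, (7) and (9) give

$$\bar\sigma^t\le\mathrm e(1-\tau)^{-3}\bar\sigma^{t-1}\le3\bar\sigma^{t-1},$$

including when $t$ begins a new iteration. Suppose that the first inequality of (12) holds at $t$ and the second holds at $t-1$. If $\tilde\mu$ is the value of $\mu$ at step $t-1$, then

$$\sigma^t\le12\sigma^{t-1}+6K\mu^n+72K\tilde\mu\le\tfrac{24}{800}w^t\le w^t/32.$$

For $t=1$, use $\bar\sigma^1\le\sigma^0$ instead. Thus $\Pr(\mathcal B^t)\le2\mathrm e^{-6K}$.

Since $u_i^n\ge a_{ij}\delta$, we have $\bar\sigma\le TY/\delta$ and $\mu\le MY/\delta$. It follows that $\mathsf E\sigma^2\le2(MTY/\delta)^2$. By the Cauchy–Schwarz inequality, $\mathsf E[\sigma1_{\mathcal B}]\le2MTY\mathrm e^{-3K}/\delta$. Both claims follow by summing over the $pMT$ pairs $(t,j)$ and using (2) and (6). ∎

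*Lemma 5:*

$$\mathsf E\mathcal R\le\mathsf E\Big[K\langle w^{MT+1},\lambda^*\rangle+\frac{\mathrm e}{32}Q_\zeta+\frac18Q_R\Big]+2\|\lambda^*\|_c^2+4Y.$$

*Proof:* Consider one pixel. Let

$$H_t(z)=\int_\delta^z\big(w^t\log(x/\delta)+4c(x-\delta)\big)\,dx,$$

and let $D_t$ be its Bregman distance. The point $z^t$ maximizes $\theta^t(z-\delta)-H_t(z)$ on $[\delta,U]$. Call the maximum $m_t$, with $z^0=\delta$ and $m_0=0$. Optimality of $z^{t-1}$ and the inequality $H_{t-1}\le H_t$ give

$$m_t-m_{t-1}\le(\theta^t-\theta^{t-1})(z^t-\delta)-D_{t-1}(z^t,z^{t-1}).$$

The truncation in Step 2 is active only when $z^t=\delta\le\lambda^\circ$. Therefore

$$(\gamma^t-\chi^{t-1}-\nu^{t-1})(\lambda^\circ-z^t)\le(\theta^t-\theta^{t-1})(\lambda^\circ-\delta)-(m_t-m_{t-1})-D_{t-1}(z^t,z^{t-1}).$$

Sum over $t=1,\dots,MT+1$ and shift the index of the corrections. The contribution of this pixel to $\mathcal R$ is at most

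$$H_{MT+1}(\lambda^\circ)+\sum_{t=1}^{MT}\Big[(\chi^t+\nu^t)(z^t-z^{t+1})-D_t(z^{t+1},z^t)\Big].$$

By (8), the first term is at most $Kw^{MT+1}\lambda^*+2c(\lambda^*)^2$. By Lemma 3,

$$D_t(z^{t+1},z^t)\ge\Big(\frac{w^t}{2\mathrm ez^t}+2c\Big)(z^{t+1}-z^t)^2.$$

Each bracket is thus at most $(\nu^t)^2/(8c)$ plus a data term. On $\mathcal B^t$ we bound the data term by $2U\sigma^t$, and Lemma 4 handles its sum. Outside $\mathcal B^t$, the Cauchy–Schwarz inequality bounds it by

$$\frac{\mathrm ez_j^t(\chi_j^t)^2}{2w_j^t}\le\frac{\mathrm e}{16}\,z_j^t\,\alpha_n\tau M\sum_{i\in\mathcal S_t}a_{ij}v_i^n\Big(\frac{b_i^t-1}{b_i^t+1}\Big)^2.$$

Sum the right side over all $j$, using $[Az^t]_iv_i^n\le y_ib_i^t$. Its conditional mean is at most

$$\frac{\mathrm e}{16}\alpha_n\sum_iy_i\eta_i^tb_i^t\Big(\frac{b_i^t-1}{b_i^t+1}\Big)^2\le\frac{\mathrm e}{32}\alpha_n\sum_iy_i\zeta_i^t(b_i^t-1).$$

Summing over $t$ completes the proof. ∎

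## Appendix C

This appendix bounds $\mathcal R$ from below by the objective gap. We first control the bins whose fitted mean is much too small.

We have $\rho_i^0\le S/s_{\min}$ and $\alpha_0\le2T\mathrm e^{-K}$. Hence

$$M\alpha_0\rho_i^0\le1.\tag{13}$$

*Lemma 6:* Let $x_i^n=[\rho_i^n-4]_+$ and $G=Y+16\tau Q_\rho$. Then

$$M\sum_iy_i\max_{n<T}\alpha_nx_i^n\le G,\qquad M\sum_iy_i\sum_{n<T}\alpha_n[x_i^n-x_i^{n+1}]_+\le G.$$

*Proof:* Omit $i$. By (7), $\rho^{n+1}\le\rho^n/(1-\tau)$. Consider the identity

$$\alpha_{n+1}x^{n+1}-\alpha_nx^n+\alpha_n[x^n-x^{n+1}]_+=(\alpha_{n+1}-\alpha_n)x^{n+1}+\alpha_n[x^{n+1}-x^n]_+.$$

Its right side vanishes if $\rho^n\le3$. Otherwise it is at most $4\tau\alpha_n\rho^n\le16\tau\alpha_n\varphi(\rho^n)$. Sum over any initial range of $n$ and use (13). ∎

Define $\Delta_n=\Phi(\lambda^\circ)-\Phi(\lambda^n)$ and $\Gamma_n=(1-\tau)^{T-n}M/\tau^2$. Note that $\Gamma_{n+1}=M\alpha_n/\tau$.

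*Lemma 7:*

$$\mathsf E\mathcal R\ge\mathsf E\Big[\Gamma_T\Delta_T+\frac{13}{60}Q_\zeta+(1-160\tau)Q_\rho+\frac{31}{64}Q_R\Big]-(K+9)Y.$$

*Proof:* By (9), $\mathcal R$ has the same expectation as

$$\sum_t\alpha_n\Big(\langle\nabla R(\xi^t)-\nabla L(\lambda^n),z^t-\lambda^\circ\rangle+\sum_iy_i\zeta_i^t(b_i^t-\rho_i^n)\Big).$$

For the likelihood, use the identity

$$L(x)=L(\lambda^n)+\langle\nabla L(\lambda^n),x-\lambda^n\rangle-\sum_iy_i\varphi(l_i(x)/u_i^n)$$

at $x=\lambda^{n+1}$ and at $x=\lambda^\circ$. For the penalty, convexity gives

$$\tau\langle\nabla R(\xi^t),z^t-\lambda^\circ\rangle\ge R(\xi^t)-(1-\tau)R(\lambda^n)-\tau R(\lambda^\circ)+(1-\tau)D_R(\lambda^n,\xi^t).$$

Since $\lambda^{n+1}$ is the average of the $\xi^t$,

$$\sum_{t\in\mathcal T_n}R(\xi^t)=MR(\lambda^{n+1})+\sum_{t\in\mathcal T_n}D_R(\xi^t,\lambda^{n+1}).$$

The objective values telescope. Applying (1) and $\alpha_n/\tau\ge\alpha_n^2$, we find that $\mathsf E\mathcal R$ is at least the expectation of

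$$\Gamma_T\Delta_T-\Gamma_0\Delta_0+Q_\rho+Q_\zeta+\tfrac{31}{64}Q_R-I_1-I_2,\tag{14}$$

where

$$I_1=\sum_n\frac{M\alpha_n}\tau\sum_iy_i\varphi(q_i^n),\qquad I_2=\sum_t\alpha_n\sum_iy_i\zeta_i^t(\rho_i^n-1).$$

*The initial term.* We have $\Gamma_0\le1$ and $\Delta_0\le\sum_iy_i\log\rho_i^0+s'\lambda^0\le(K+1)Y$.

*The term $I_1$.* Put $x=\tau(b-1)\ge-\tau$. If $\eta<1$, then $\zeta=2x$ and $\varphi(1+x)\le x^2$. If $\eta=1$, then $\zeta\ge15/8$ and $\varphi(1+x)\le x$. In both cases $\varphi(1+x)\le\frac8{15}\zeta x$. Jensen's inequality and (7) give $I_1\le\frac8{15}Q_\zeta$.

*The term $I_2$.* If $\rho^n\le8$, then $(\rho^n-1)^2\le16\varphi(\rho^n)$. By (10),

$$\zeta(\rho^n-1)\le\frac{\zeta^2}{8\tau}+2\tau(\rho^n-1)^2\le\frac14\zeta(b-1)+32\tau\varphi(\rho^n).$$

If $\rho^n>8$, then (7), (10) and concavity give

$$\frac1M\sum_{t\in\mathcal T_n}\zeta^t\le2\min\{q^n-1,1\}\le4[1-1/q^n]_+.$$

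Since $\rho^{n+1}=\rho^n/q^n$, it follows that

$$\frac1M\sum_{t\in\mathcal T_n}\zeta^t(\rho^n-1)\le4[\rho^n-\rho^{n+1}]_+\le8[x^n-x^{n+1}]_+,$$

with $x^n$ as in Lemma 6. That lemma now gives $I_2\le\frac14Q_\zeta+32\tau Q_\rho+8G$.

Substituting these three estimates into (14) proves the claim. ∎

## Appendix D

This appendix shows that the weights remain small on average over the solution, and then proves (5).

*Lemma 8:* For an absolute constant $C_1$,

$$\mathsf E\langle w^{MT+1},\lambda^*\rangle\le C_1\,\mathsf E\Big[Y+\sqrt{YQ_\zeta}+\|\lambda^*\|_c\sqrt{Q_R}+\frac{KMY}V+\Big(\frac1M+K\tau\Big)G\Big].$$

*Proof:* For a sequence of vectors $f^t$, write $[\![f]\!]=\sum_j\lambda_j^*\max_t|f_j^t|$. It suffices to bound this quantity for each term in Step 1. We use $[A\lambda^*]_iv_i^n\le y_i\rho_i^n$ throughout. The terms $s$ and $\sigma^0$ each contribute at most $Y$, by (2) and (13).

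*Subset sensitivities.* By (10), $\alpha_n\eta\le4+\alpha_n|\zeta|$ and $(\alpha_n\zeta)^2\le2\alpha_n\zeta(b-1)$. Bound a maximum by the square root of a sum of squares, and apply the Cauchy–Schwarz inequality. This gives

$$\sum_iy_i\max_t\alpha_n\eta_i^t\le4Y+\sqrt{2YQ_\zeta}.$$

When $\rho_i^n>8$, we have $\rho_i^n\le2x_i^n$ and $\eta_i^t\le1$. Splitting at $\rho_i^n=8$ and using Lemma 6 yields

$$[\![\bar\sigma]\!]\le\sum_iy_i\max_t\alpha_n\rho_i^n\eta_i^t\le32Y+8\sqrt{2YQ_\zeta}+2G/M.$$

When $\rho_i^n\le8$, we have $v_i^n\le8y_i/l_i(\lambda^*)$. For the remaining bins, bound the maximum over $i$ by a sum. Then (3) and Lemma 6 give

$$[\![\mu]\!]\le8MY/V+2\tau G.$$

For the sampled terms with $t\ge1$, Lemma 4 gives

$$\mathsf E[\![\sigma]\!]\le2\,\mathsf E[\![\bar\sigma]\!]+6K\,\mathsf E[\![\mu]\!]+Y.$$

*Penalty corrections.* The same sum-of-squares argument gives $[\![\nu]\!]\le\|\lambda^*\|_c\sqrt{Q_R}$.

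*Changes of the full gradient.* For $n\ge1$, (7) gives $v^{n-1}\ge(1-\tau)v^n$. Since $\eta\ge\tau$, every $t\in\mathcal T_n$ satisfies

$$\alpha_n[g^n-g^{n-1}]_+\le\bar\sigma^t+\alpha_n|\nabla R(\lambda^n)-\nabla R(\lambda^{n-1})|$$

componentwise. Inserting $\nabla R(\xi^{t'})$ for any $t'\in\mathcal T_{n-1}$ shows that

$$\sum_{n=1}^{T-1}\alpha_n^2\|\nabla R(\lambda^n)-\nabla R(\lambda^{n-1})\|_{1/c}^2\le3Q_R.$$

This term therefore contributes at most $[\![\bar\sigma]\!]+\|\lambda^*\|_c\sqrt{3Q_R}$. ∎

*Proof of Theorem 1:* Combine Lemmas 5 and 7. Since $\frac{13}{60}-\frac{\mathrm e}{32}>\frac18$,

$$\mathsf E\Big[\Gamma_T\Delta_T+\tfrac18Q_\zeta+\tfrac14Q_R+(1-160\tau)Q_\rho\Big]\le K\,\mathsf E\langle w^{MT+1},\lambda^*\rangle+2\|\lambda^*\|_c^2+(K+13)Y.$$

Insert Lemma 8. The square roots are absorbed by

$$C_1K\sqrt{YQ_\zeta}\le\tfrac18Q_\zeta+2C_1^2K^2Y,\qquad C_1K\|\lambda^*\|_c\sqrt{Q_R}\le\tfrac14Q_R+C_1^2K^2\|\lambda^*\|_c^2.$$

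The coefficient of $Q_\rho$ on the right is at most $16C_1(\tau+K^2\tau^2)$. Because $\tau\le K\tau\le1/C_0$, this is at most $1-160\tau$ when $C_0$ is large enough. Hence, for an absolute constant $C_2$,

$$\Gamma_T\,\mathsf E\Delta_T\le C_2K^2\Big(Y+\|\lambda^*\|_c^2+\frac{MY}V\Big).$$

Dividing by $\Gamma_T=MT^2/K^2$ and using (8) gives (5). Appendix A proves the cost statements. ∎
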